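\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Generalized Mean Densest Subgraph Problem in Graph Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $p$-mean densest subgraph problem of Veldt, Benson, and Kleinberg asks for a node set whose induced degrees have the largest $p$-mean. For $p=1$, a nearly optimal set can be found in near-linear space with one pass over a stream of edge insertions and deletions. We show that this fails for every fixed $1<p<\infty$, and we determine by how much. For $1+\eps\le\alpha\le n^{(p-1)^2/p^3}$, with $\eps>0$ fixed, finding an $\alpha$-approximate set in one such pass takes
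\[
n^{2-1/p}\big/\alpha^{p^2/(p-1)}
\]
bits, up to polylogarithmic factors. The best ratio attainable in near-linear space is therefore about $n^{(p-1)^2/p^3}$, which is $n^{1/8}$ at $p=2$. The bound depends on all three features of the task. We give randomized $(1+\eps)$-approximations in near-linear space if there are no deletions, if a second pass is allowed, or if only the optimal value is wanted. The first two rest on a weighted subgraph of near-linear size that preserves the objective of every node set to within $\eps$ times the optimum.
\end{abstract}
\maketitle

\section{Introduction}
Dense subgraphs are often sought in graphs that change over time and are too large to store. The standard densest subgraph problem suits this setting well. On an $n$-node graph, $\tO(n)$ uniformly sampled edges determine a $(1+\eps)$-approximate solution, and the sample can be collected in one pass over a stream of insertions and deletions~\cite{ehw,mtvv}.

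Veldt, Benson, and Kleinberg~\cite{vbk} placed this problem in a one-parameter family by replacing the average induced degree with the $p$-mean of the induced degrees. Their results, and those that followed, suggest that little is lost in passing from $p=1$ to $p>1$. The objective is still a supermodular ratio, and the guarantee $(p+1)^{1/p}$ of their peeling algorithm \textsc{GenPeel} improves as $p$ grows. Peeling can be implemented approximately in near-linear time~\cite{ct}, and iterating it converges to the optimum~\cite{cqt}. It is natural to expect that the one-pass algorithm extends as well.

We prove that it does not. For a constant-factor approximation, the space required is $n^{2-1/p}$ up to polylogarithmic factors. So as $p$ grows and peeling becomes more accurate, a streaming algorithm needs almost enough memory to store the adjacency matrix. The reason is that for $p>1$ a single star can be denser than a part of the graph that has polynomially more edges. Its center is easy to recognize once the stream has ended. By then it is too late to find out who the leaves are.

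Table~\ref{tab:landscape} gives the resulting picture. To our knowledge, these are the first one-pass bounds for the problem with $1<p<\infty$. Our contributions, for each fixed $p$ in this range, are as follows.

\begin{table}[t]
\caption{Space for randomized streaming algorithms, for fixed $1<p<\infty$ and $\eps>0$. The first row holds for $1+\eps\le\alpha\le n^{(p-1)^2/p^3}$.}
\label{tab:landscape}
\centering\small
\begin{tabular}{lllll}
\toprule
Passes & Deletions & Output & Ratio & Bits\\
\midrule
1 & yes & set & $\alpha$ & $\widetilde\Theta\big(n^{2-1/p}/\alpha^{p^2/(p-1)}\big)$\\
1 & no & set & $1+\eps$ & $\tO(n)$\\
2 & yes & set & $1+\eps$ & $\tO(n)$\\
1 & yes & value & $1+\eps$ & $\tO(n)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}[topsep=0pt,leftmargin=*]
\item We prove that finding an $\alpha$-approximate set in one pass with deletions requires $\Omega(n^{2-1/p}/\alpha^{p^2/(p-1)})$ bits, for $1\le\alpha\le n^{(p-1)^2/p^3}$ (Theorem~\ref{thm:lower}).
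\item We match this bound up to polylogarithmic factors whenever $\alpha\ge1+\eps$ (Theorem~\ref{thm:upper}).
\item We show that the objective admits sparsifiers with $\tO(n)$ edges. We construct them in one pass without deletions, or in two passes with deletions (Theorem~\ref{thm:linear}).
\item We estimate the optimal value within $1+\eps$ in one pass with deletions and $\tO(n)$ bits (Theorem~\ref{thm:value}). Finding a good set thus takes polynomially more space than computing how good it is.
\end{itemize}

\section{Technical Preliminaries}
Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $m\ge1$ edges. We write $\N(v)$ for the neighborhood of $v$, and $d_v(S)=|\N(v)\cap S|$ for $v\in S$. Unless stated otherwise, $1<p<\infty$ is fixed, $n$ is sufficiently large, and
\[
q=p/(p-1),\qquad\text{so that}\qquad \tfrac1p+\tfrac1q=1,\quad p+q=pq.
\]
Logarithms are in base two, and $0<\eps\le1/4$. All constants may depend on $p$, and $C$ denotes a sufficiently large one, not always the same. The notation $\tO$ hides a factor $(\eps^{-1}\log n)^C$. \emph{With high probability} (w.h.p.) means with failure probability $n^{-c}$ for any desired constant $c$, so we may intersect polynomially many such events.

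\paragraph{The objective}
The $p$-density of a nonempty set $S$ is
\[
M_p(S)=\Big(\frac1{|S|}\sum_{v\in S}d_v(S)^p\Big)^{1/p}.
\]
Let $S^*$ be a maximizer and $\OPT=M_p(S^*)$. Then $1\le\OPT<n$, and
\begin{equation}\label{eq:edges}
2m/n=M_1(V)\le M_p(V)\le\OPT.
\end{equation}
A set $S$ is \emph{$\alpha$-approximate} if $M_p(S)\ge\OPT/\alpha$.

\paragraph{Graph streams}
A \emph{dynamic stream} is a fixed sequence of edge insertions and deletions that starts from the empty graph, keeps it simple, and ends at $G$. The algorithm answers from its memory after the last pass. We measure only space. In particular, a final maximization over a stored sample may be done by exhaustive search.

Each edge gives two \emph{arcs}. We call $v$ the \emph{hub} and $u$ the \emph{leaf} of the arc $(v,u)$.

\begin{observation}\label{obs:sample}
Fix a set of node pairs and a budget $K\ge1$ before a dynamic pass. With $\tO(K)$ bits, besides the description of the set, we can find the number $N$ of arcs (or edges) of $G$ in the set. We can also sample each of them independently at rate $\min\{1,K/N\}$, up to total variation distance $n^{-c}$.
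\end{observation}

This is a standard use of $\ell_0$-samplers, each of which returns a uniformly random surviving element, up to error $n^{-c}$, using $O(\log^3n)$ bits~\cite{jst}. Keep a counter for $N$ and draw the sample size from the binomial distribution. Then query independent samplers until that many distinct elements have appeared. W.h.p.\ $O((K+\log n)\log n)$ samplers suffice.

\paragraph{Concentration and matrix norms}
If $Z$ is a sum of independent variables in $[0,w]$ and $\E Z\le M$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[|Z-\E Z|\ge\delta M]\le2e^{-\delta^2M/(3w)}\qquad(0<\delta\le1).
\end{equation}
If $Z$ is binomial and $r\ge6\E Z$, then $\Pr[Z\ge r]\le2^{-r}$.

For a matrix $Z$, let $\|Z\|_r$ be its operator norm on complex $\ell_r$. The norms $\|Z\|_1$ and $\|Z\|_\infty$ are the largest absolute column sum and row sum, respectively. The Riesz--Thorin theorem says that $\log\|Z\|_r$ is a convex function of $1/r\in[0,1]$.

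Suppose that an $n\times n$ matrix $Z$ has independent mean-zero entries of absolute value at most $w$, and that the variances in each row and each column sum to at most $\sigma^2$. The matrix Bernstein inequality~\cite[Theorem~1.6]{tropp} then gives
\begin{equation}\label{eq:bernstein}
\Pr[\|Z\|_2\ge x]\le2n\exp\Big(-\frac{x^2}{2\sigma^2+2wx/3}\Big).
\end{equation}

\paragraph{Mutual information}
If $Z_1,\dots,Z_r$ are independent and $\Pi$ is any random variable, the chain rule implies
\begin{equation}\label{eq:info}
\sum_iI(Z_i;\Pi)\le I(Z_1,\dots,Z_r;\Pi)\le\sum_iI(Z_i;\Pi\mid Z_{-i}),
\end{equation}
where $Z_{-i}$ lists the variables other than $Z_i$. Next, suppose that an event has probability at least $1/2$ under the joint law of $(X,U)$, and at most $2^{-r}$ under the product of the marginals. Data processing for relative entropy gives
\begin{equation}\label{eq:event}
I(X;U)\ge r/2-1.
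\end{equation}

\section{Unbalanced Dense Subgraphs}
For $p>1$, a few nodes of large degree can make a large set dense. We first describe this effect in terms of two-sided cores, which were used for the directed densest subgraph problem by Ma et al.~\cite{ma}.

\subsection{Two-Sided Cores}
For $H,L\subseteq V$, not necessarily disjoint, let $e(H,L)$ count the arcs with hub in $H$ and leaf in $L$. A pair of nonempty sets $(H,L)$ is an \emph{$(a,b)$-core} if each node of $H$ has at least $a$ neighbors in $L$ and each node of $L$ has at least $b$ neighbors in $H$. Put
\[
\nu(a,b)=a^{1/q}b^{1/p},\qquad g=4(1+\log n)^{1/p}.
\]

\begin{lemma}\label{lem:pair}
Let $a\ge b>0$. For all nonempty $H,L\subseteq V$,
\[
e(H,L)\le\frac{M_p(H\cup L)}{\nu(a,b)}\,\big(a|H|+b|L|\big).
\]
In particular, an $(a,b)$-core has $M_p(H\cup L)\ge\nu(a,b)/2$, and the maximum degree of $G$ is at most $(2\,\OPT)^q$.
\end{lemma}
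\begin{proof}
Let $S=H\cup L$. By H\"older's inequality,
\[
e(H,L)\le\sum_{v\in H}d_v(S)\le|H|^{1/q}|S|^{1/p}M_p(S).
\]
By the weighted AM--GM inequality and $b\le a$,
\[
(a|H|)^{1/q}(b|S|)^{1/p}\le\frac{a|H|}q+\frac{b(|H|+|L|)}p\le a|H|+b|L|.
\]
This proves the first claim. The second follows because a core has $e(H,L)\ge\max\{a|H|,b|L|\}$. For the third, a node of degree $\Delta$ and its neighborhood form a $(\Delta,1)$-core.
\end{proof}

\begin{lemma}\label{lem:core}
The graph has an $(a,b)$-core for some integers $1\le b\le a\le|S^*|$ with $\nu(a,b)\ge\OPT/g$.
\end{lemma}
\begin{proof}
The nonzero degrees in $S^*$ lie in at most $1+\log n$ dyadic ranges. So for some $x\ge1$, the set $H=\{v\in S^*:x\le d_v(S^*)<2x\}$ satisfies
\[
|H|(2x)^p\ge|S^*|\,\OPT^p/(1+\log n).
\]
Let $y=x|H|/|S^*|\le x$. The inequality says that $\nu(x,y)\ge2\,\OPT/g$.

Start from the pair $(H,S^*)$. Repeatedly remove hubs with fewer than $x/2$ remaining arcs and leaves with fewer than $y/2$. The number of arcs lost is less than $x|H|/2+y|S^*|/2=x|H|\le e(H,S^*)$. Some arc survives, so what remains is a $(\lceil x/2\rceil,\lceil y/2\rceil)$-core.
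\end{proof}

\subsection{Comparison with Existing Problems}\label{sec:compare}
Two streaming problems with unbalanced solutions are close to ours, and we borrow from both.

\textbf{Star detection.} Konrad~\cite{konrad} showed that reporting a node together with $\Delta/\alpha$ of its neighbors, where $\Delta$ is the maximum degree, takes $\widetilde\Theta(n^2/\alpha^2)$ bits in a dynamic stream for $\alpha\le\sqrt n$. Our lower bound adapts his device of inserting many stars and then deleting most of every star but one. Our matching algorithm, like his, uses both node samples and edge samples. His bounds do not transfer, however. A star has $p$-density only about $\Delta^{1/q}$, so the rest of the graph may well be denser. A good set need not be a star, and most of its members need not be adjacent to the center.

\textbf{Directed densest subgraph.} Here the objective is $e(H,L)/\sqrt{|H||L|}$, which resembles the case $p=2$. Esfandiari, Hajiaghayi, and Woodruff~\cite{ehw} showed that $\tO(n^{3/2})$ uniformly sampled edges suffice. Mitrovi\'c and Pan~\cite{mp24,mp26} used a star placed beside many other edges to show that uniform sampling cannot do much better. They also gave $\tO(n)$-space algorithms with one or two passes over a stream of edges~\cite{mp26}. Our hard graph has the same general shape as their example, but our bound applies to every one-pass dynamic algorithm, and it is tight in $\alpha$ for each $p$.

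\section{A Lower Bound for One Pass}
The following bound holds even for algorithms with unlimited time and free access to random bits.

\begin{theorem}\label{thm:lower}
Fix $1<p<\infty$, and let $1\le\alpha\le n^{1/(pq^2)}$. A one-pass dynamic streaming algorithm that returns an $\alpha$-approximate set with probability at least $2/3$ uses $\Omega(n^{1+1/q}/\alpha^{pq})$ bits.
\end{theorem}
\begin{proof}
\emph{The stream.} Set
\[
N=\lfloor n/2\rfloor,\quad B=\lceil N^{1/p}\rceil,\quad\gamma=(22\alpha)^{-p},\quad k=\gamma N^{1/q}.
\]
The bound on $\alpha$ gives $k=\Omega(n^{1/q-1/q^2})=\Omega(n^{1/(pq)})$. Take $N$ left nodes and $B$ blocks of $\lfloor N/B\rfloor$ right nodes. Any other nodes stay isolated. The number of right nodes is between $3N/4$ and $N$.

First insert each left--right edge independently with probability $\gamma$. Let $X_i$ be the neighborhood of left node $i$, and let $X_{i,c}$ be its part in block $c$. Next choose a left node $J$ and blocks $\sigma_1,\dots,\sigma_N$, uniformly and independently. For every $i\ne J$, delete the edges at $i$ outside block $\sigma_i$. These edges are described by $Y_i=(X_{i,c})_{c\ne\sigma_i}$.

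Fix the coins of the algorithm so that it succeeds with probability at least $2/3$ on this distribution. Let $\Pi$ be its $s$-bit memory after the insertions. Let $S$ be its output, and let $U$ be the set of right nodes in $S$.

\emph{A good output is correlated with $X_J$.} Ignore the edges at $J$ for a moment. Then every final degree is a sum of independent indicators with mean at most $\gamma N/B\le k$. By~\eqref{eq:chernoff}, with probability $1-o(1)$ all these degrees are at most $2k$, and $\Delta=|X_J|\ge\gamma N/2$. Suppose that this happens and that the algorithm succeeds, which has probability at least $1/2$. The star at $J$ gives
\[
\OPT\ge\Big(\frac{\Delta^p}{\Delta+1}\Big)^{1/p}\ge\frac{\Delta^{1/q}}{2^{1/p}}\ge\frac{(\gamma N)^{1/q}}2=11\alpha k.
\]
Hence $M_p(S)\ge11k$. Every node other than $J$ has degree at most $2k+1\le3k$. With $r=|U\cap X_J|$, Minkowski's inequality gives $M_p(S)\le3k+r/|S|^{1/p}$. Therefore
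\begin{equation}\label{eq:overlap}
r\ge8k|U|^{1/p}\quad\text{and}\quad r>0.
\end{equation}
Since $|U|\le N$, this implies $r\ge8\gamma|U|$. Since $|U|\ge r$, it also implies $r\ge k^q$. So the event
\[
|U\cap X_J|\ge\max\{8\gamma|U|,\,k^q\}
\]
has probability at least $1/2$. If $U$ and $X_J$ were independent, then given $U$ the left side would be binomial with mean $\gamma|U|$. The event would then have probability at most $2^{-k^q}$. By~\eqref{eq:event},
\begin{equation}\label{eq:much}
I(X_J;U)\ge k^q/2-1.
\end{equation}

\emph{The memory says little about $X_J$.} Let $W=(J,\sigma,Y_{-J})$. The set $U$ is a function of $(\Pi,W)$, and $X_J$ is independent of $W$. Thus $I(X_J;U)\le I(X_J;\Pi\mid W)$.

The pair $(J,\sigma)$ is independent of $(X,\Pi)$. Fix $J=j$ and fix $\sigma$. The blocks of $X_j$ are independent given $Y_{-j}$, so the second inequality in~\eqref{eq:info} yields
\[
I(X_j;\Pi\mid Y_{-j})\le\sum_{c=1}^BI\big(X_{j,c};\Pi\mid Y_{-j},(X_{j,c'})_{c'\ne c}\big).
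\]
Neither side depends on $\sigma_j$. The right side is $B$ times the average over $\sigma_j$ of $I(X_{j,\sigma_j};\Pi\mid Y)$, where $Y=(Y_1,\dots,Y_N)$. Averaging over $j$ and $\sigma$ gives
\[
I(X_J;\Pi\mid W)\le\frac BN\,\E_\sigma\sum_{j=1}^NI(X_{j,\sigma_j};\Pi\mid Y).
\]
For fixed $\sigma$, the variables $X_{j,\sigma_j}$ are independent given $Y$. By the first inequality in~\eqref{eq:info}, the sum is at most the entropy of $\Pi$, which is at most $s$. Comparing with~\eqref{eq:much},
\[
s\ge\frac NB\Big(\frac{k^q}2-1\Big)=\Omega\big(N^{1/q}\cdot\gamma^qN\big)=\Omega\big(n^{1+1/q}/\alpha^{pq}\big).\qedhere
\]
\end{proof}

The same proof covers the directed problem. Take $p=2$ and direct all edges from left to right. The star has directed density $\sqrt\Delta\ge11\alpha k$. The edges not at $J$ contribute at most $2k$ to the density of any pair $(H,L)$. So the right nodes in $L$ satisfy~\eqref{eq:overlap} whenever $(H,L)$ is $\alpha$-approximate. Finding such a pair in one dynamic pass therefore takes $\Omega(n^{3/2}/\alpha^4)$ bits for $1\le\alpha\le n^{1/8}$.

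\section{Algorithms}
We first give a condition under which sampling edges preserves all $p$-densities. We use it, together with a peeling algorithm for sampled cores, to match Theorem~\ref{thm:lower}. We then turn to the settings in which near-linear space is enough.

\subsection{Sparsifying the Objective}\label{sec:sparse}
Call a power of two $\mu$ a \emph{good guess} if $2\,\OPT\le\mu\le8\,\OPT$. Fix one. For each \emph{level} $t=0,\dots,\log\mu$, put
\[
a_t=\mu\,2^{t(q-1)},\qquad b_t=\mu\,2^{-t}.
\]
Then $a_t\ge b_t\ge1$ and $\nu(a_t,b_t)=\mu$. By Lemma~\ref{lem:pair}, all degrees are at most $\mu^q=a_{\log\mu}$, and
\begin{equation}\label{eq:sparse}
e(H,L)\le a_t|H|+b_t|L|\qquad\text{for all }H,L\subseteq V.
\end{equation}
Let $\kappa=8\log n$. A \emph{charging at level $t$} assigns each arc to its hub or its leaf, so that every node receives at most $\kappa a_t$ arcs as a hub and at most $\kappa b_t$ arcs as a leaf.

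\begin{lemma}\label{lem:online}
For a good guess, a charging at level $t$ can be computed deterministically with $\tO(n)$ bits, by assigning each arc as it arrives. If $a_t\ge n$, this charging assigns every arc to its hub.
\end{lemma}
\begin{proof}
Use $\lceil2\log n\rceil$ layers. In each layer, every node has a hub counter of capacity $\lceil a_t\rceil$ and a leaf counter of capacity $b_t$. An arc enters the first layer. It is assigned to its hub if that counter has room, and otherwise to its leaf if that counter has room. If both are full, it moves to the next layer.

Let $H$ and $L$ be the nodes whose hub and leaf counters in a given layer are full at the end. This layer assigned at least $a_t|H|+b_t|L|$ arcs and passed on at most $e(H,L)$. By~\eqref{eq:sparse}, it passed on at most half of the arcs it received. There are fewer than $n^2$ arcs, so all are assigned. The capacities give the required bounds. If $a_t\ge n$, no hub counter ever fills.
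\end{proof}

Any chargings for all the levels divide the edges into \emph{classes}, as follows. For an edge $\{i,j\}$ with $i<j$, let $u$ be the endpoint that receives the arc $(i,j)$ at level $0$, and let $v$ be the other endpoint. Represent the edge by the arc $(v,u)$. Its class is the largest level $t\ge1$ at which $(v,u)$ is assigned to $u$, or $0$ if there is no such level.

Let $A_t$ be the $0/1$ matrix of the representing arcs of class $t$, with rows indexed by hubs. The adjacency matrix of $G$ is $\sum_t(A_t+A_t^\top)$. The column sums of $A_t$ are at most $2\kappa b_t$. If $t<\log\mu$, each arc of $A_t$ is assigned to its hub at level $t+1$, so the row sums are at most $\kappa a_{t+1}$. At the last level they are at most the maximum degree. Thus, with $\kappa'=2^q\kappa$,
\begin{equation}\label{eq:sums}
A_t\text{ has row sums}\le\kappa'a_t\text{ and column sums}\le\kappa'b_t.
\end{equation}

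\begin{lemma}\label{lem:sparsify}
Fix a good guess and chargings for all levels, and let $\Lambda=(\eps^{-1}\log n)^C$. Keep each edge $e$ of class $t$ independently with probability $\pi_e\ge\min\{1,\Lambda/b_t\}$, and give it weight $1/\pi_e$. Define $\widetilde M_p$ using weighted degrees in the sample. Then w.h.p.
\[
|\widetilde M_p(S)-M_p(S)|\le\eps\,\OPT\qquad\text{for every nonempty }S\subseteq V.
\]
\end{lemma}
\begin{proof}
Fix a class $t$, and write $a=a_t$ and $b=b_t$. Let $Z$ be the sampled and reweighted version of $A_t$, minus $A_t$. Its entries are independent and have mean zero. An entry with $\pi_e=1$ vanishes. The entry of any other edge has absolute value at most $b/\Lambda$, variance at most $b/\Lambda$, and expected absolute value at most $2$.

Apply~\eqref{eq:chernoff} to the absolute row and column sums, using~\eqref{eq:sums}. Apply~\eqref{eq:bernstein} with $\sigma^2=\kappa'ab/\Lambda$ and $w=b/\Lambda\le\sigma$. W.h.p.
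\[
\|Z\|_1\le3\kappa'b,\qquad\|Z\|_\infty\le3\kappa'a,\qquad\|Z\|_2\le\delta\sqrt{ab},
\]
where $\delta=O(\sqrt{\kappa'/\Lambda}\,\log n)$. Interpolate between $2$ and $1$ if $p\le2$, and between $2$ and $\infty$ otherwise. The Riesz--Thorin theorem gives
\[
\|Z\|_p\le\eta\,a^{1/q}b^{1/p}=\eta\mu,\qquad\eta=3\kappa'\delta^{2/\max\{p,q\}}.
\]
Hence $\|Z\one_S\|_p\le\eta\mu|S|^{1/p}$ for every $S$.

The norm $\|Z^\top\|_p$ can be much larger, so for the transpose we use the fact that only degrees inside $S$ matter. Let $z$ be the restriction of $Z^\top\one_S$ to $S$, and let $y$ be its sign vector, extended by zero. Then
\[
\|z\|_1=\one_S^\top Zy\le\|\one_S\|_q\,\|Z\|_p\,\|y\|_p\le\eta\mu|S|.
\]
Also $\|z\|_\infty\le3\kappa'b\le3\kappa'\mu$. Therefore
\[
\|z\|_p\le\|z\|_\infty^{1/q}\|z\|_1^{1/p}\le(3\kappa')^{1/q}\eta^{1/p}\mu|S|^{1/p}.
\]
Summing over the classes with Minkowski's inequality,
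\[
|\widetilde M_p(S)-M_p(S)|\le(1+\log\mu)\big(\eta+(3\kappa')^{1/q}\eta^{1/p}\big)\mu.
\]
Since $\mu\le8\,\OPT$, this is at most $\eps\,\OPT$ when the exponent in $\Lambda$ is large enough.
\end{proof}

A maximizer of $\widetilde M_p$ then has $p$-density at least $(1-2\eps)\OPT$. After rescaling $\eps$, it is $(1+\eps)$-approximate.

\subsection{An Optimal One-Pass Algorithm}
For ratios close to one, uniform sampling matches the lower bound.

\begin{lemma}\label{lem:uniform}
One dynamic pass and $\tO(n^{1+1/q})$ bits suffice to find a $(1+\eps)$-approximate set w.h.p.
\end{lemma}
\begin{proof}
Sample the edges with budget $K=8^p\Lambda n^{1+1/q}$, and solve the problem on the sample. If $m\le K$, the sample is $G$. Otherwise fix, for the analysis only, a good guess and the chargings of Lemma~\ref{lem:online}. By~\eqref{eq:edges}, we have $\mu\ge m/n>n^{1/q}$, and the sampling rate is $\rho=K/m\ge K/(n\mu)$.

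A nonempty class $t\ge1$ has $a_t<n$, and $a_0=\mu<8n$. So every nonempty class has $b_t=\mu^p/a_t^{p-1}\ge\mu^p/(8n)^{p-1}$. It follows that
\[
\rho b_t\ge\Lambda n^{1/q}(\mu/n)^{p-1}\ge\Lambda n^{1/q}n^{-(p-1)/p}=\Lambda,
\]
and Lemma~\ref{lem:sparsify} applies.
\end{proof}

For larger ratios it is enough to find a core. Let $F$ be a set of arcs of $G$, and let $P$ and $Q$ be two independent samples of $F$ at rate $\rho$. Call integers $1\le b\le a\le n$ \emph{admissible} if $\rho=1$ or $\rho b\ge C\eps^{-2}\log n$.

The procedure $\textsc{Peel}(a,b)$ starts with $H=L=V$. As long as possible, it removes from $H$ a node with fewer than $(1-\eps)\rho a$ arcs of $P$ going to $L$, or removes from $L$ a node with fewer than $(1-\eps)\rho b$ arcs of $Q$ coming from $H$.

\begin{lemma}\label{lem:peel}
W.h.p.\ the following hold for all admissible $(a,b)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
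\item If the arcs of $F$ contain an $(a,b)$-core, then the result of $\textsc{Peel}(a,b)$ is nonempty.
\item A nonempty result is a $((1-2\eps)a,(1-2\eps)b)$-core of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are immediate if $\rho=1$. Otherwise, call a pair \emph{stable} if no node can be removed from it. Stable pairs are closed under union, and the result $(H,L)$ is the largest one. By~\eqref{eq:chernoff}, a fixed $(a,b)$-core of $F$ is stable w.h.p. This proves (i).

For (ii), fix a node $v$. Let $(H^v,L^v)$ be the result of peeling when $v$ is never removed from the hub side. This pair contains $(H,L)$, and it is independent of the arcs of $P$ with hub $v$. By~\eqref{eq:chernoff}, the following holds w.h.p.: if $v$ has fewer than $(1-2\eps)a$ neighbors in $L^v$, then it has fewer than $(1-\eps)\rho a$ arcs of $P$ going to $L^v$.

Now suppose that $v\in H$. Then $v$ has at least $(1-\eps)\rho a$ arcs of $P$ going to $L\subseteq L^v$. So $(H^v,L^v)$ is stable, which forces $L^v=L$. Hence $v$ has at least $(1-2\eps)a$ neighbors in $L$. The argument for leaves is the same, with $Q$ in place of $P$.
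\end{proof}

Algorithm~\ref{alg:main} applies this procedure to all arcs, and separately to the arcs whose leaf lies in a random set of nodes.

\begin{algorithm}[t]
\caption{Sampled core peeling, for $\beta<1$}
\label{alg:main}
\begin{algorithmic}
\State $\beta\gets C(4g/\alpha)^q\log n$
\State $K\gets(\log n)^C\,(n+n^{1+1/q}/\alpha^{pq})$
\State Put each node in $R$ independently with probability $\beta$.
\State Let $F_1$ be all arcs, and $F_2$ the arcs with leaf in $R$.
\State \textbf{In the pass}: record all degrees, and draw two independent samples with budget $K$ from each of $F_1$ and $F_2$.
\State Make $V$ a candidate with score $M_p(V)$.
\For{$F\in\{F_1,F_2\}$ and each $(a,b)$ admissible for $F$}
\State $(H,L)\gets\textsc{Peel}(a,b)$, with $\eps=1/4$
\State If $H\ne\emptyset$, make $H\cup L$ a candidate with score $\nu(a,b)/4$.
\EndFor
\State Return a candidate of highest score.
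\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $1<p<\infty$, and let $\alpha\ge1+\eps$. One dynamic pass and $\tO(n+n^{1+1/q}/\alpha^{pq})$ bits suffice to find an $\alpha$-approximate set w.h.p.
\end{theorem}
\begin{proof}
If the parameter $\beta$ of Algorithm~\ref{alg:main} is at least one, then $\alpha$ is polylogarithmic and we use Lemma~\ref{lem:uniform}. Otherwise we run the algorithm, which uses $\tO(K)$ bits. By Lemmas~\ref{lem:peel} and~\ref{lem:pair}, w.h.p.\ the $p$-density of every candidate is at least its score. It remains to find a candidate with score at least $\tau=\OPT/\alpha$.

Suppose that $V$ is not one. From~\eqref{eq:edges} and $M_p(V)^p\ge\OPT^p|S^*|/n$ we get
\[
2m<n\tau\qquad\text{and}\qquad|S^*|<n/\alpha^p.
\]
Let $(H,L)$ be the $(a,b)$-core of Lemma~\ref{lem:core}. It satisfies $a<n/\alpha^p$ and $\nu(a,b)\ge\alpha\tau/g$.

\emph{Case 1: $b\ge4\tau$.} We have $Kb/|F_1|\ge K/n$, so $(a,b)$ is admissible for $F_1$. Lemma~\ref{lem:peel} gives a candidate with score $\nu(a,b)/4\ge b/4\ge\tau$.

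\emph{Case 2: $b<4\tau$.} Define $a'$ by $\nu(a',b)=4\tau$. Then $a'>b\ge1$, and
\[
a'/a=\big(4\tau/\nu(a,b)\big)^q\le(4g/\alpha)^q.
\]
So $\beta a\ge Ca'\log n$, and w.h.p.\ every node of $H$ has at least $\lceil a'\rceil$ neighbors in $L\cap R$. The nodes of $L\cap R$ keep all their neighbors in $H$. Hence $(H,L\cap R)$ is a $(\lceil a'\rceil,b)$-core in $F_2$. These parameters have score at least $\tau$, so it suffices to show that they are admissible.

The size of $F_2$ is a sum of independent terms in $[0,n]$ with mean less than $\beta n\tau$. W.h.p.\ it is $O(\beta n\tau+n\log n)$. Moreover,
\[
\tau\le\frac{g\,a^{1/q}b^{1/p}}\alpha\le\frac{g\,b\,n^{1/q}}{\alpha^{1+p/q}}=\frac{g\,b\,n^{1/q}}{\alpha^p}.
\]
Therefore $|F_2|/b$ is at most $n+n^{1+1/q}/\alpha^{p+q}$ times a fixed power of $\log n$. Since $p+q=pq$, a large enough exponent in $K$ makes the parameters admissible.
\end{proof}

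As $1/(pq^2)=(p-1)^2/p^3$, the two theorems combine as follows.

\begin{corollary}
Fix $1<p<\infty$ and $\eps>0$. For $1+\eps\le\alpha\le n^{(p-1)^2/p^3}$, the randomized space complexity of finding an $\alpha$-approximate set in one dynamic pass is
\[
\widetilde\Theta\big(n^{2-1/p}/\alpha^{p^2/(p-1)}\big).
\]
With $\tO(n)$ bits, the best possible ratio is $n^{(p-1)^2/p^3}$, up to polylogarithmic factors.
\end{corollary}

The exponent $(p-1)^2/p^3$ tends to zero at both ends of the range. It is largest at $p=3$, where it equals $4/27$.

\subsection{When Near-Linear Space Suffices}
We now relax the requirements of Theorem~\ref{thm:lower} one at a time. The first result is proved in the appendix, using only the preliminaries and a standard fact about supermodular functions.

\begin{theorem}\label{thm:value}
Fix $1<p<\infty$. One dynamic pass and $\tO(n)$ bits suffice to estimate $\OPT$ within a factor $1+\eps$ w.h.p.
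\end{theorem}

In particular, we can identify a good guess at the end of the first pass. So we may run that pass for all powers of two $\mu\le8n$ in parallel, abandon any copy that overflows its space, and analyze only the good guesses.

\begin{theorem}\label{thm:linear}
Fix $1<p<\infty$. Using $\tO(n)$ bits and either one pass without deletions or two dynamic passes, we can compute a weighted subgraph with $\tO(n)$ edges that w.h.p.\ preserves the $p$-density of every set to within $\eps\,\OPT$. Hence we can find a $(1+\eps)$-approximate set in either model.
\end{theorem}
\begin{proof}
\emph{No deletions.} Run Lemma~\ref{lem:online} at every level. The class $t$ of an edge is then known on arrival, and we keep the edge with probability $\min\{1,\Lambda/b_t\}$. By~\eqref{eq:sums}, class $t$ has at most $\kappa'b_tn$ edges. So w.h.p.\ we keep $\tO(n)$ edges in all, and Lemma~\ref{lem:sparsify} applies.

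\emph{The first of two passes.} Draw independent node samples $R_0,\dots,R_{\lfloor\log n\rfloor}$ at rate $\beta=\min\{1,C\log n/\mu\}$. Recover all arcs whose leaf lies in one of them. By~\eqref{eq:edges} and~\eqref{eq:chernoff}, w.h.p.\ there are $\tO(n)$ such arcs, so Observation~\ref{obs:sample} returns all of them.

For each level $t$, set $H_{t,0}=V$ and define
\begin{align*}
L_{t,i}&=\{u\in V:|\N(u)\cap H_{t,i}|>2b_t\},\\
H_{t,i+1}&=\{v\in H_{t,i}:|\N(v)\cap L_{t,i}\cap R_i|>6\beta a_t\}.
\end{align*}
The stored arcs determine $L_{t,i}\cap R_i$ from $H_{t,i}$. So the algorithm can compute every $H_{t,i}$, although it does not know the sets $L_{t,i}$.

The set $L_{t,i}$ is independent of $R_i$, and $a_t\ge\mu$. Hence w.h.p.\ each node of $H_{t,i+1}$ has at least $4a_t$ neighbors in $L_{t,i}$, and each node of $H_{t,i}\setminus H_{t,i+1}$ has at most $8a_t$. Let $e=e(H_{t,i},L_{t,i})$. Since $e\ge2b_t|L_{t,i}|$, inequality~\eqref{eq:sparse} gives $e\le2a_t|H_{t,i}|$. But $e\ge4a_t|H_{t,i+1}|$. So each step at least halves the hub set, and the last hub set is empty.

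For an arc $(v,u)$, let $i$ be the last index with $v\in H_{t,i}$. Assign the arc to $v$ if $u\in L_{t,i}$, and to $u$ otherwise. A node receives at most $8a_t$ arcs as a hub and at most $2b_t(1+\log n)$ as a leaf. This is a charging at level $t$. We use these chargings only in the analysis.

\emph{The second pass.} For every $t$, $i$, and $u$, sample the arcs from $H_{t,i}$ to $u$ with budget $2\Lambda$. Also sample all edges with budget $\Lambda n$. Make these samples independent, and keep an edge if it or one of its arcs appears in any of them. This takes $\tO(n)$ bits. Edges are kept independently, with probabilities that we can compute from the hub sets and the counts in Observation~\ref{obs:sample}.

An edge of class $t\ge1$ is represented by an arc $(v,u)$ with $v\in H_{t,i}$ and $u\notin L_{t,i}$ for some $i$. At most $2b_t$ arcs go from $H_{t,i}$ to $u$, so the edge is kept with probability at least $\min\{1,\Lambda/b_t\}$. For class $0$, the sample of all edges suffices, because $\Lambda n/m\ge\Lambda/b_0$. Lemma~\ref{lem:sparsify} completes the proof.
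\end{proof}

Finally, the range $1<p<\infty$ in Theorem~\ref{thm:lower} cannot be enlarged. At $p=\infty$ the set $V$ is optimal. For $p\le1$ we use the observation of Chekuri and Torres~\cite{ct} that a subgraph of largest minimum degree is $2$-approximate.

\begin{lemma}
One dynamic pass and $\tO(n)$ bits suffice to find, w.h.p., a set that is $(2+\eps)$-approximate for every $p\in[-\infty,1]$.
\end{lemma}
\begin{proof}
Let $k$ be the largest minimum degree of a subgraph. Then $G$ has a $(k,k)$-core, and every set has $M_p(S)\le M_1(S)\le2k$. In particular, there are at most $2kn$ arcs. If we sample all arcs twice with budget $C\eps^{-2}n\log n$, then $(k,k)$ is admissible. Return $H\cup L$ for the largest admissible $a$ such that $\textsc{Peel}(a,a)$ is nonempty. By Lemma~\ref{lem:peel}, this set has minimum degree at least $(1-2\eps)k$, which bounds all of its $p$-densities from below. Now rescale $\eps$.
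\end{proof}

\section{Related Work}
The closest streaming results were discussed in Section~\ref{sec:compare}. Earlier work on the $p$-mean objective has focused on running time and approximability. Chekuri, Quanrud, and Torres~\cite{cqt} extended the analysis of \textsc{GenPeel} to general supermodular functions and proved that iterated peeling converges. Chekuri and Torres~\cite{ct} gave a near-linear-time implementation. Chandrasekaran, Chekuri, Torres, and Zhu~\cite{cctz} proved NP-hardness for all finite $p<1$.

For $p=1$, Bahmani, Kumar, and Vassilvitskii~\cite{bkv} introduced peeling in logarithmically many rounds. Bhattacharya et al.~\cite{bhnt} simulated such rounds in one dynamic pass with independent edge samples. The first pass of our two-pass algorithm follows this pattern, with node samples. Mitrovi\'c et al.~\cite{mpqr} gave a deterministic one-pass $O(\log n)$-approximation for the directed problem without deletions, which is similar in purpose to Lemma~\ref{lem:online}. A tight polynomial trade-off between space and approximation in dynamic streams is also known for matching~\cite{akly}. Dark and Konrad~\cite{dk} proved such lower bounds by letting a second player delete part of the first player's matrix, as we do here.

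\section{Conclusion and Discussion}
A constant-factor approximate $p$-mean densest subgraph can be found in one dynamic pass and near-linear space exactly when $p\le1$ or $p=\infty$. For every other fixed $p$, we have determined the trade-off between space and approximation up to polylogarithmic factors, from ratio $1+\eps$ until the space becomes near-linear.

Three questions remain. We have not determined the trade-off below linear space, where $\alpha>n^{(p-1)^2/p^3}$. We have not optimized the dependence on $\eps$. Finally, the interpolation in Lemma~\ref{lem:sparsify} makes the exponent of $\eps^{-1}\log n$ depend on $p$, and it would be useful to know whether a single exponent works for all $p$.

\appendix
\section{Estimating the Optimal Value}
We prove Theorem~\ref{thm:value}. Let $\lambda=\OPT^p$. Given any $\mu\ge\OPT$, we will compute an estimate $\hat\lambda$ with $|\hat\lambda-\lambda|=O(\eps\mu^p)$ w.h.p.

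This suffices. Take $\eps$ small enough that the error is at most $(\mu/4)^p/2$, and run the estimator for all powers of two from $1$ to $2n$. Inspect them in decreasing order, and stop at the first with $\hat\lambda\ge(\mu/4)^p$. If we do not stop at some $\mu\ge\OPT$, then $\lambda\le(\mu/2)^p$, so the next value is also at least $\OPT$. Since $\OPT\ge1$, we do stop. At that point $\lambda\ge(\mu/4)^p/2$, so the error is $O(\eps\lambda)$.

\paragraph{Splitting the power function}
Nodes of very large degree may be too rare to appear in a node sample. For the same reason, it costs little to add all of them to a solution. We separate their contribution as follows.

Let $\theta=\mu\eps^{-1/p}$. Write $x^p=\phi(x)+\psi(x)$, where $\phi$ equals $x^p$ on $[0,\theta]$ and continues along its tangent line at $\theta$. Both functions are convex and nondecreasing, and $\psi$ vanishes on $[0,\theta]$. The slope of $\phi$ is at most $w=p\mu^{p-1}/\eps$. For every $v\in V$ put $x_v(S)=|\N(v)\cap S|$, and define
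\[
\Phi(S)=\sum_{v\in S}\phi(x_v(S))+\sum_{v\in V}\psi(x_v(S)).
\]
Let $U=\{v\notin S:x_v(S)>\theta\}$. Both $\Phi(S)$ and $\theta^p|U|$ are at most
\[
\sum_{v\in S\cup U}x_v(S)^p\le\lambda(|S|+|U|).
\]
As $\lambda\le\eps\theta^p$, we get $|U|\le\eps(|S|+|U|)$. Hence
\begin{equation}\label{eq:Phi}
\Phi(S)\le\lambda'|S|\quad\text{for all }S,\qquad\lambda'=\lambda/(1-\eps).
\end{equation}

\paragraph{The estimator}
Sample a node set $R$ at rate
\[
\beta=\min\{1,C\eps^{-3}\log n/\mu\},
\]
and recover all arcs with leaf in $R$. By~\eqref{eq:edges} and~\eqref{eq:chernoff}, a budget of $\tO(n)$ suffices w.h.p. For $X\subseteq R$, let
\begin{align*}
\hat x_v(X)&=\frac{(x_v(X)/\beta-\eps\mu)_+}{1+\eps},\\
\widehat\Phi(X)&=\sum_{v\in X}\phi(\hat x_v(X))+\beta\sum_{v\in V}\psi(\hat x_v(X)),
\end{align*}
where $(x)_+=\max\{x,0\}$. The estimate $\hat\lambda$ is the maximum of $\widehat\Phi(X)/|X|$ over nonempty $X\subseteq R$, or $0$ if $R$ is empty. When $\beta=1$, the concentration statements below hold trivially.

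\paragraph{The estimate is not too small}
We may assume that $\lambda>\eps\mu^p$, which gives $|S^*|>\OPT\ge\eps\mu$. Take $X=S^*\cap R$. By~\eqref{eq:chernoff}, w.h.p.\ $0<|X|\le(1+\eps)\beta|S^*|$. Using~\eqref{eq:chernoff} with $M=\beta(d_v(S^*)+\mu)$, w.h.p.\ every $v\in S^*$ also satisfies
\[
\hat x_v(X)\ge r_v:=\big((1-2\eps)d_v(S^*)-2\eps\mu\big)_+.
\]
The sum $\sum_{v\in X}\phi(r_v)$ has independent terms in $[0,w|S^*|]$ and mean at most $\beta\mu^p|S^*|$. So w.h.p.\ it is within $\eps\beta\mu^p|S^*|$ of its mean. Therefore
\[
\widehat\Phi(X)\ge\beta\Big(\sum_{v\in S^*}r_v^p-\eps\mu^p|S^*|\Big).
\]
By Minkowski's inequality, the $p$-mean of the $r_v$ is at least $\OPT-4\eps\mu$. It follows that $\hat\lambda\ge\lambda-O(\eps\mu^p)$.

\paragraph{The estimate is not too large}
We show that a dual certificate for~\eqref{eq:Phi} survives sampling. Write $y(S)=\sum_{u\in S}y_u$. A \emph{base} of a supermodular function $f$ with $f(\emptyset)=0$ is a vector $y$ with $y(S)\ge f(S)$ for all $S$ and $y(V)=f(V)$. Such a vector satisfies
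\[
f(\{u\})\le y_u\le f(V)-f(V\setminus\{u\}).
\]
We use the following standard fact~\cite{fujishige}. If a sum of such functions is at most $\lambda'|S|$ on every set $S$, then the functions have bases whose sum is at most $\lambda'$ in every coordinate. This holds because the constant vector $\lambda'$ dominates a base of the sum, and every base of a sum is a sum of bases.

By convexity and monotonicity, the functions $\one[v\in S]\,\phi(x_v(S))$ and $\psi(x_v(S))$ have marginal values that increase with $S$. So they are supermodular, as in~\cite{vbk}. Fix bases $y^v$ and $z^v$ for them, independently of $R$, such that
\begin{equation}\label{eq:dual}
\sum_{v\in V}(y^v_u+z^v_u)\le\lambda'\qquad\text{for all }u.
\end{equation}
All coordinates are nonnegative, and $y^v_u\le w$ for $u\ne v$.

We claim that w.h.p., for every $v$ and every $X\subseteq R$,
\begin{equation}\label{eq:lift}
\begin{aligned}
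\phi(\hat x_v(X))&\le y^v_v+y^v(X\cap\N(v))/\beta,\\
\psi(\hat x_v(X))&\le z^v(X\cap\N(v))/\beta.
\end{aligned}
\end{equation}
To prove the first inequality, sort $\N(v)$ by increasing $y^v_u$. By~\eqref{eq:chernoff}, w.h.p.\ each prefix of length $j$ contains at most $\beta((1+\eps)j+\eps\mu)$ nodes of $R$. In particular, $\hat x=\hat x_v(X)$ is at most $|\N(v)|$. We may assume that $\hat x>0$.

Let $j(s)$ be the number of neighbors $u$ with $y^v_u\le s$. By the prefix bound, at least $\beta(1+\eps)(\hat x-j(s))$ nodes of $X\cap\N(v)$ have $y^v_u>s$. Integrating over $s$,
\[
\frac{y^v(X\cap\N(v))}\beta\ge Y(\hat x):=\int_0^\infty(\hat x-j(s))_+\,ds.
\]
For an integer $j\le|\N(v)|$, the value $Y(j)$ is the sum of the first $j$ weights. Applying the base inequality to $v$ together with those $j$ neighbors gives $\phi(j)\le y^v_v+Y(j)$. The function $Y$ is linear between consecutive integers and $\phi$ is convex, so the same inequality holds at $\hat x$. This proves the first line of~\eqref{eq:lift}. The second is proved in the same way, applying the base inequality to the $j$ neighbors alone.

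Summing~\eqref{eq:lift} and grouping the terms by $u$, we obtain
\[
\widehat\Phi(X)\le\sum_{u\in X}\Big(y^u_u+\frac1\beta\sum_{v\in R\cap\N(u)}y^v_u+\sum_{v\in V}z^v_u\Big).
\]
The middle term is a sum of independent variables in $[0,w/\beta]$ with mean at most $\lambda'\le2\mu^p$. By~\eqref{eq:chernoff}, w.h.p.\ it exceeds its mean by at most $\eps\mu^p$, for every $u$. By~\eqref{eq:dual}, each bracket is then at most $\lambda'+\eps\mu^p$. Hence $\hat\lambda\le\lambda+3\eps\mu^p$, which completes the proof. \qed

\end{document}
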